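\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teor}{Theorem}
\newcommand{\ve}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}
\renewcommand{\abstractname}{}
\title{The best $H_\infty$ level attainable by sinusoidal vibrations is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the optimal $H_\infty$ level of a linear system can be lowered by adding a vibration $a\sin(\om t)K$ to its state matrix. The matrix $K$ is given, and the amplitude and the frequency are unrestricted. We prove that, for systems with rational coefficients, the finite values of the infimum are exactly the nonnegative upper semicomputable numbers. All of them occur for one fixed system in which only the output matrix is varied. No algorithm decides whether some sinusoid lowers the level, or whether some sinusoid stabilizes a given system. These proofs use sinusoids of low frequency. In the high-frequency limit we prove that the possibility of lowering the level is undecidable when $K$ may be chosen in a given subspace.
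\end{abstract}

A periodic change of the parameters of a system can improve its behaviour without any measurement of its state. This is the principle of vibrational control of S.~M.~Meerkov \cite{M,BBM}. If every entry of a nonderogatory state matrix may be vibrated, stabilization is possible exactly when the trace is negative \cite{M}. In practice only certain parameters are accessible, and one then relies on sufficient conditions, such as those of \cite{Qin}.

L.~A.~Safonov and V.~V.~Strygin \cite{SS} applied this principle to disturbance attenuation. They introduced a sinusoidal vibration into an $H_\infty$ problem, justified the averaging of its Riccati equation, and gave an example in which the optimal level decreases. It is natural to seek a criterion for such a decrease and a method for finding its extent. We show that no general algorithm exists for either task, and we determine which numbers can be the best level.

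The problem is the following. Let
\begin{equation}\label{sys}
\dot x=(A+v(t)K)x+B_1u+B_2w,\qquad z=Lx,\qquad x(0)=0,
\end{equation}
where the matrices are real and constant, and
\[
v(t)=a\sin\om t,\qquad a\in\R,\quad \om>0 .
\]
For $\om=1/\ve$ and $a=k/\ve$ this is the system of \cite{SS} with vibration matrix $kK$. Let $\gamma^*(a,\om)$ be the infimum of the $\gamma>0$ for which some continuous $2\pi/\om$-periodic feedback $u=F(t)x$ stabilizes (\ref{sys}) exponentially and ensures
\[
\|z\|^2+\|u\|^2\le\gamma^2\|w\|^2\qquad\text{for all }w\in{\cal L}_2[0,\infty).
\]
The infimum of the empty set is $\infty$. If $B_1=0$, as in the example of \cite{SS}, then $\gamma^*(a,\om)$ is the norm of the map $w\mapsto z$ when the system is exponentially stable, and is $\infty$ otherwise.

By the standard theory \cite{RNK,Col}, $\gamma^*(a,\om)<\gamma$ if and only if the Riccati inequality
\begin{equation}\label{ric}
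\dot R+(A+vK)^TR+R(A+vK)-R\bigl(B_1B_1^T-\gamma^{-2}B_2B_2^T\bigr)R+L^TL<0
\end{equation}
has a positive definite $2\pi/\om$-periodic solution of class $C^1$. We write $\gamma_0$ for the level at $a=0$, and we study
\[
\Gamma=\inf_{a,\,\om}\gamma^*(a,\om).
\]
For rational data a finite $\gamma_0$ is an algebraic number, since $R$ may then be taken constant. The number $\Gamma$ behaves very differently. Theorem~1 shows that tuning $a$ and $\om$ can minimize a ratio of two nonnegative polynomials over all integer vectors. From this we obtain the possible values of $\Gamma$ (Theorem~2) and the undecidability of stabilization by a sinusoid (Theorem~3). Theorem~4 treats the averaged problem of \cite{SS}.

Undecidability is known for the boundedness of matrix products \cite{BT}, for uniform stability of continuous-time switched systems \cite{Sw}, and for stability of polynomial vector fields \cite{Ko,SLL}. Those problems involve an arbitrary switching signal or a nonlinear vector field. Here the equation is linear, the waveform is prescribed, and only two real numbers can be chosen. The integers enter as the numbers of the harmonics generated by the vibration. We use the positional coding of integer vectors that is customary in work on Hilbert's tenth problem \cite{Mat}. The cancellation of harmonics in Step~1 below is akin to that in $N$-path filters \cite{FS}. The proof of Theorem~4 adapts arguments of Richardson \cite{Ri} and Laczkovich \cite{La}.

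\medskip
Our systems will be assembled from simple parts. An {\it element} is a system
\[
\dot x=(A+vK)x+Bw,\qquad z=Lx+Dw
\]
with complex scalar input and output, whose matrices have entries in $\Q(i)$ and do not depend on $a$ or $\om$. We use the same letter for an element and for its input-output map from the zero state. Linear combinations over $\Q(i)$, products (series connections) and complex conjugates of elements are elements.

An element is {\it stable} at $(a,\om)$ if $\dot x=(A+vK)x$ is exponentially stable. A series or parallel connection is block triangular, so it is stable exactly when its parts are. A stable element is a bounded operator on ${\cal L}_2(\R)$. By periodicity, its norm there equals its norm on ${\cal L}_2[0,\infty)$.

An element is {\it stationary} if, for every $(a,\om)$, its input-output map is that of a time-invariant system with a rational transfer function. This function of $p$ may depend on $a$ and $\om$, and the state equation may still depend on time. We put $q=p+1$ and denote by $\Lambda$ the lag $\dot z=-z+w$, with transfer function $1/q$.

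Two more operations will be needed. First, let $Z$ be a stable stationary element. Then $[Z]$ denotes the feedback loop $\dot z=w-Zz$. It is stationary, with transfer function $1/(p+Z(p))$, and
\begin{equation}\label{loop}
[Z]\text{ is stable}\iff p+Z(p)\ne0\ \text{ for }\re p\ge0 .
\end{equation}
Indeed, a bounded causal time-invariant operator has no poles in this half-plane. Conversely, the initial state of $Z$ only adds an exponentially decaying term to the equation for $z$. If there are no such poles and $w=0$, then $z$ decays exponentially, and hence so does the state of $Z$.

Second, the {\it modulation} $\Phi^\sharp$ of an element $\Phi$ is obtained by replacing its matrix $K$ with $K-iI$. Put $k=a/\om$ and $s(t)=-k\cos\om t$, so that $\dot s=v$. The substitution $\tilde x=e^{is}x$ shows that modulation preserves stability and that
\begin{equation}\label{mod}
\Phi^\sharp=e^{-is}\,\Phi\,e^{is}.
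\end{equation}
The coefficient of $e^{in\om t}$ in the Fourier series of $e^{is}$ has modulus $|J_n(k)|$, where $J_n$ is the Bessel function. In particular $\sum_nJ_n(k)^2=1$. We shall use the estimate \cite[Ch.~7]{Ol}
\begin{equation}\label{bes}
\sqrt{\frac{\pi k}{2}}\,J_n(k)=\cos\Bigl(k-\frac{n\pi}2-\frac\pi4\Bigr)+O\Bigl(\frac{1+n^2}{k}\Bigr),\qquad k\ge1+n^2,
\end{equation}
in which the constant is absolute.

\begin{teor}
For all positive integers $m$ and $d$ there exist a rational Hurwitz matrix $A$, a rational matrix $K$ and a rational column $B_2$ with the following property. Let $U,V\in\Z[y_1,\dots,y_m]$ have degree at most $d$ and be nonnegative on $\Z^m$. Then one can compute from $U$ and $V$ a rational matrix $L$ with four rows such that system (\ref{sys}) with $B_1=0$ has $\gamma_0=1$ and
\begin{equation}\label{main}
\Gamma=\min\Bigl\{1,\ \inf_{y\in\Z^m,\ V(y)>0}\frac{U(y)}{V(y)}\Bigr\}.
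\end{equation}
\end{teor}

{\it Proof.} We shall build narrow filters whose centre frequencies are tuned by $a$ and $\om$. Each filter selects one harmonic of $e^{is}$, and the numbers of these harmonics encode a vector $y\in\Z^m$. Two outputs confine $(a,\om)$ to a region where the filters work. The other two evaluate $U(y)/V(y)$.

Put $r=m+2$ and fix the integers
\begin{gather*}
N_0=2rd+4r^2+1,\qquad N_1=2d+2N_0+4,\\
c=4r+2,\qquad h=N_0+2r+3,\qquad N_2=2ch+5 .
\end{gather*}
A small rational $\kappa\in(0,1)$ is chosen last. In Steps 1--6 the constants $C$ and the constants in $O(\cdot)$ depend only on $m$ and $d$. In particular, they do not depend on $\kappa$.

\step{Step 1. Stationary elements that depend on the vibration.}
For $l=2,3$ let
\[
H_l=\Lambda v\Lambda^lv\Lambda^2-2\Lambda^2v\Lambda^{l-1}v\Lambda^2+\Lambda^2v\Lambda^lv\Lambda .
\]
Every multiplication by $v$ stands between two lags. Hence $H_l$ is an element, and it is stable for all $(a,\om)$. Its response to $e^{pt}$, $\re p\ge0$, is
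\[
-\frac{a^2}{4}\sum_{\sigma_1,\sigma_2=\pm1}\sigma_1\sigma_2\,\frac{q_2-2q_1+q}{q_2^2\,q_1^l\,q^2}\,e^{(p+i(\sigma_1+\sigma_2)\om)t},
\]
where $q_1=q+i\sigma_1\om$ and $q_2=q_1+i\sigma_2\om$. The numerator vanishes when $\sigma_1=\sigma_2$. So the response is a constant multiple of $e^{pt}$. By uniqueness of the Laplace transform, $H_l$ is stationary, with
\[
H_l(p)=\frac{ia^2\om}{2q^4}\bigl((q-i\om)^{-l}-(q+i\om)^{-l}\bigr).
\]
The elements $H=-\frac12H_2$ and $W=\frac14H_3-\frac38\Lambda H_2$ therefore have the exact transfer functions
\begin{equation}\label{HW}
H(p)=\frac{a^2\om^2}{q^3(q^2+\om^2)^2},\qquad
W(p)=\frac{a^2\om^4}{q^4(q^2+\om^2)^3}.
\end{equation}
Define
\[
\mu=H(0)=\frac{a^2\om^2}{(1+\om^2)^2},\qquad \beta=\kappa(1-\mu),\qquad
E=\kappa(\Lambda^7-H)\sum_{j=0}^{4r-1}(1-\Lambda^7)^j .
\]
The element $E$ is real, stationary and always stable, and $E(0)=\beta$. Our working region is
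\[
{\cal R}=\Bigl\{(a,\om):\ \frac9{10}<\mu<1,\quad \frac23<\frac{\beta^{2r}}{\om}<\frac32\Bigr\}.
\]
In ${\cal R}$ we have $0<\beta<\kappa$ and $\om^2=O(\beta^{4r})$. For $\re p\ge0$, formula (\ref{HW}) gives $H(p)=q^{-7}(\mu+O(\om^2))$, whence
\[
E(p)=\bigl(1-(1-q^{-7})^{4r}\bigr)\bigl(\beta+O(\om^2)\bigr).
\]
Thus, for $\re p\ge0$,
\begin{equation}\label{E}
|E(p)|\le C\beta,\qquad\text{and}\qquad E(p)=\beta+O(\beta^{4r})\ \text{ if }|p|\le\beta .
\end{equation}
Estimates (\ref{E}) also hold at $a=0$, where $H=0$ and $\beta=\kappa$. By (\ref{HW}), the derivatives $H'$ and $E'$ are $O(1)$ on the imaginary axis when $(a,\om)\in{\cal R}$.

\step{Step 2. Tunable filters.}
Let $Z$ be one of the elements
\[
E^2,\qquad E^{N_2},\qquad Z_j=E^{2r+1}-iE^{2j}\quad(1\le j\le r),
\]
and let $Z^0$ be the number obtained by replacing $E$ with $\beta$. In ${\cal R}$, and at $a=0$,
\begin{equation}\label{den}
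p+Z(p)=(p+Z^0)(1+O(\beta)),\qquad \re p\ge0 .
\end{equation}
Indeed, for $|p|\le\beta$ estimates (\ref{E}) give $|Z-Z^0|\le C\beta\re Z^0\le C\beta|p+Z^0|$. For $|p|\ge\beta$, both $Z$ and $Z^0$ are $O(\beta^2)$, while $|p+Z^0|\ge\beta/2$. By (\ref{loop}) and (\ref{den}), all these loops $[Z]$ are stable in ${\cal R}$ and at $a=0$ if $\kappa$ is small.

We define an amplifier, a low-pass filter and $r$ resonators by
\[
X=[E^2],\qquad \Pi=E^{N_2}[E^{N_2}],\qquad F_j=E^{2r+1}[Z_j].
\]
Put $\eta=\beta^{2r+1}$. For real $\Omega$, (\ref{E}) and (\ref{den}) yield
\begin{gather}
X(0)=\beta^{-2},\qquad |X(i\Omega)|\le\frac{C}{\beta^2+|\Omega|},\label{X}\\
\Pi(0)=1,\qquad \|\Pi\|\le1+C\beta,\qquad |\Pi(i\Omega)|\le\frac{C\beta^{N_2}}{\beta^{N_2}+|\Omega|},\label{Pi}\\
|F_j(i\Omega)|\le\frac{C\eta}{\eta+|\Omega-\beta^{2j}|},\qquad
F_j(i\Omega)=\frac{\eta\,(1+O(\beta))}{\eta+i(\Omega-\beta^{2j})}\ \text{ if }|\Omega|\le\beta.\label{F}
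\end{gather}
The function $pF_j(p)$ is the transfer function of the element $E^{2r+1}-Z_jF_j$. Hence there are stationary elements with transfer functions
\[
\Phi_{jl}=(-ipF_j)^l\,F_j^{N_1-l},\qquad 0\le l\le2d .
\]
They are stable in ${\cal R}$ and at $a=0$. In ${\cal R}$, on the imaginary axis, $F_j$, $pF_j$ and $\Phi_{jl}$ are $O(1)$. Their derivatives are $O(\eta^{-2})=O(\beta^{-c})$, because $|p+Z_j|\ge\eta/2$.

\step{Step 3. Selection of integers.}
In this step and the next, $(a,\om)\in{\cal R}$. Put
\begin{equation}\label{code}
\begin{gathered}
\nu_j=\beta^{2j}/\om,\qquad n_j=\lfloor\nu_j+\tfrac12\rfloor\qquad(1\le j\le r),\\
y_j=n_j-n_{r-1}n_{j+1}\qquad(1\le j\le m).
\end{gathered}
\end{equation}
Thus each pair $(a,\om)$ determines a vector $y\in\Z^m$. By the definition of ${\cal R}$, $n_r=1$.

By (\ref{mod}), the mean value of the response of $\Phi_{jl}^\sharp$ to the input $1$ is
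\[
\chi_{jl}=\sum_{n\in\Z}J_n(k)^2\,\Phi_{jl}(in\om).
\]
If $n\ne n_j$, then $|n\om-\beta^{2j}|\ge\om/2$, and (\ref{F}) gives $F_j(in\om)=O(\beta)$. Therefore
\begin{equation}\label{chi}
\chi_{jl}=\rho_j\,(n_j\om)^l+O(\beta^{N_1-2d}),\qquad \rho_j=J_{n_j}(k)^2F_j(in_j\om)^{N_1},
\end{equation}
and $\rho_j$, $n_j\om$ and $\chi_{jl}$ are $O(1)$.

Let $P=\sum P_{\bf l}\,n_1^{l_1}\cdots n_r^{l_r}$ be a form of degree $2d$ with all $|P_{\bf l}|\le1$. Define
\[
\widehat P=\mu\beta^{-2N_0}\sum_{\bf l}P_{\bf l}\prod_{j=1}^r\overline{\chi_{j0}}\,\chi_{jl_j},\qquad
\Theta=\mu\beta^{-2N_0}\om^{2d}\prod_{j=1}^r|\rho_j|^2 .
\]
Then (\ref{chi}) and the choice of $N_1$ give
\begin{equation}\label{hat}
\widehat P=\Theta\,P(n_1,\dots,n_r)+O(\beta^4).
\end{equation}
The factor $\Theta$ is nonnegative and does not depend on $P$.

\step{Step 4. Multiplication of mean gains.}
To the elements $1$, $H$, $E$, $X$, $\Phi_{jl}^\sharp$, $\overline{\Phi_{j0}^\sharp}$ we assign, respectively, the numbers
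\begin{equation}\label{list}
1,\quad\mu,\quad\beta,\quad\beta^{-2},\quad\chi_{jl},\quad\overline{\chi_{j0}} .
\end{equation}
Let $S$ be one of these elements and $\chi$ its number. Then $\|S\|$ and $|\chi|$ are $O(\beta^{-c})$. We claim that
\begin{equation}\label{sand}
\|\Pi(S-\chi)\Pi\|\le C\beta^{N_2/2-c}.
\end{equation}
Let ${\cal P}$ be the orthogonal projection onto the functions with spectrum in the band $|\Omega|\le\beta^{N_2/2}$. By (\ref{Pi}), $\|\Pi(I-{\cal P})\|\le C\beta^{N_2/2}$. So it suffices to estimate ${\cal P}(S-\chi){\cal P}$. For the four stationary elements, the required bound follows from the bound $O(\beta^{-c})$ on the derivative of the transfer function. For $S=\Phi_{jl}^\sharp$, note that the band is narrower than $\om$. By (\ref{mod}), ${\cal P}S{\cal P}$ acts in the band as multiplication by
\[
\sum_nJ_n(k)^2\,\Phi_{jl}(i\Omega+in\om)=\chi_{jl}+O(\beta^{N_2/2-c}).
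\]
The last case follows by conjugation, since $\Pi$ is real. This proves (\ref{sand}).

Apply (\ref{sand}) successively to $h$ such elements $S_1,\dots,S_h$, with numbers $\chi_1,\dots,\chi_h$. We obtain
\begin{equation}\label{prod}
\|\Pi S_1\Pi S_2\cdots\Pi S_h\Pi-\chi_1\cdots\chi_h\,\Pi^{h+1}\|\le C\beta^{N_2/2-ch}\le C\beta^2 .
\end{equation}
In this sense every monomial of degree at most $h$ in the numbers (\ref{list}) is represented by an element.

\step{Step 5. The system.}
Substitute the expressions (\ref{code}) for $y$ into $U$ and $V$, and use $n_r=1$ to write the results as forms of degree $2d$ in $n_1,\dots,n_r$. Divide $U$ and $V$ by a common positive integer, so that the coefficients of these forms have modulus at most $1$. This does not change (\ref{main}). Put
\[
G_1=(\Lambda^7-H)(1+10H),\qquad G_2=10H(W-E^{4r})X^{2r}.
\]
The quantities $\mu\beta^{-2}(1-\widehat V)$ and $\widehat U+\mu\beta$ are rational linear combinations of monomials of degree at most $h$ in the numbers (\ref{list}). The coefficients have modulus at most $1$, and the list of possible monomials depends only on $m$ and $d$. Let $G_3$ and $G_4$ be the real parts of the corresponding combinations of the elements (\ref{prod}).

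Now connect $G_1$, $G_2$ and the elements for all possible monomials in parallel to one real input $w$. Separate real and imaginary parts of the state, and take $z_i=G_iw$, $i=1,\dots,4$. None of these outputs has a direct feedthrough term. We obtain a rational system (\ref{sys}) with $B_1=0$, in which only $L$ depends on $U$ and $V$, and does so computably.

By Step~2 the system is stable in ${\cal R}$ and at $a=0$, so $A$ is Hurwitz. At $a=0$ we have $H=0$. Every monomial used contains $\mu$, so $G_2=G_3=G_4=0$ there, while $G_1=\Lambda^7$. Hence $\gamma_0=1$.

In ${\cal R}$, (\ref{hat}) and (\ref{prod}) give
\begin{equation}\label{G}
\|G_i-g_i\Pi^{h+1}\|\le C\beta^2\qquad(i=3,4),
\end{equation}
where
\[
g_3=\mu\beta^{-2}\bigl(1-\Theta V(y)\bigr),\qquad g_4=\Theta U(y)+\mu\beta .
\]

\step{Step 6. The lower bound.}
We first show that
\begin{equation}\label{gate}
\text{stability of the system},\quad |G_1(0)|<1,\quad |G_2(0)|<1\quad\Longrightarrow\quad(a,\om)\in{\cal R}.
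\end{equation}
If $\mu\ge1$, then $\beta\le0$. Since $N_2$ is odd, the real function $p+E(p)^{N_2}$ then has a zero on $[0,\infty)$, and $\Pi$ is not stable. If $0\le\mu\le9/10$, then $G_1(0)=1+\mu(9-10\mu)\ge1$. Hence $9/10<\mu<1$. Further,
\[
G_2(0)=10\mu\Bigl(\frac{\mu\,\om^2}{(1+\om^2)\beta^{4r}}-1\Bigr),
\]
so that
\[
\frac89\,\beta^{4r}<\frac{\om^2}{1+\om^2}<\frac{100}{81}\,\beta^{4r}.
\]
For small $\kappa$ this proves (\ref{gate}).

Next, let $(a,\om)\in{\cal R}$ and $|g_3|\le2$. Then $|1-\Theta V(y)|\le3\beta^2$. Since $U(y),V(y)\ge0$ and $\mu>9/10$, we obtain, for small $\kappa$,
\begin{equation}\label{low}
|g_3|\le2\quad\Longrightarrow\quad V(y)>0\ \text{ and }\ g_4\ge\min\Bigl\{1,\frac{U(y)}{V(y)}\Bigr\}+\frac\beta2 .
\end{equation}

Suppose now that $\gamma^*(a,\om)<1$. Then the system is stable and all $\|G_i\|<1$, so $(a,\om)\in{\cal R}$ by (\ref{gate}). As $\Pi(0)=1$, estimate (\ref{G}) gives $\|G_i\|\ge|g_i|-C\beta^2$ for $i=3,4$. Thus $|g_3|\le2$, and (\ref{low}) gives $\|G_4\|\ge\min\{1,U(y)/V(y)\}$, provided $\kappa$ is small. We now fix such a $\kappa$. Since $\|G_4\|\le\gamma^*(a,\om)<1$, we conclude that
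\begin{equation}\label{wit}
V(y)>0,\qquad \frac{U(y)}{V(y)}\le\gamma^*(a,\om).
\end{equation}
Hence $\Gamma$ is at least the right side of (\ref{main}).

\step{Step 7. The upper bound.}
Fix $y\in\Z^m$ with $V(y)>0$. The constants may now depend on $y$ and $\kappa$. For an integer $b\to\infty$ put
\[
n_r=1,\qquad n_{r-1}=b,\qquad n_j=b\,n_{j+1}+y_j\quad(j=m,\dots,1).
\]
Put also $\beta=b^{-1/2}$, $\mu=1-\beta/\kappa$ and $\om_0=1/(bn_1)$. Consider the arc of parameters
\begin{equation}\label{arc}
\om_0^{-2}\le\om^{-2}\le\om_0^{-2}+8,\qquad a=\sqrt\mu\,\frac{1+\om^2}{\om},
\end{equation}
along which $\mu$ and $\beta$ have the chosen values. Since $0\le\om^{-1}-\om_0^{-1}\le4\om_0$, we have, uniformly on the arc,
\[
\nu_j=\frac1{\om b^j}=\frac{n_1}{b^{j-1}}+O(1/b)=n_j+O(1/b).
\]
For large $b$ the arc therefore lies in ${\cal R}$, and (\ref{code}) returns the chosen integers $n_j$ and the chosen vector $y$. Moreover,
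\[
n_j\om-\beta^{2j}=O(\om/b)=O(\beta\eta),
\]
so $F_j(in_j\om)\to1$ by (\ref{F}).

Along the arc, $k=\sqrt\mu\,(1+\om^{-2})$ runs through an interval of length $8\sqrt\mu>2\pi$. This interval contains two consecutive multiples of $\pi$. We have $k\sim\om^{-2}\sim\beta^{-4r}$ and $(1+n_j^2)/k=O(b^{-2})$. At these two points (\ref{bes}) gives $J_{n_j}(k)^2\sim1/(\pi k)$ for every $j$. So at both of them
\[
\Theta\asymp\beta^{-2N_0}\om^{2d}k^{-2r}\asymp\beta^{-2N_0+4rd+8r^2}=\beta^{-2}\to\infty .
\]
Between them $J_{n_r}(k)=J_1(k)$ changes sign, again by (\ref{bes}), and at its zero $\Theta=0$. The function $\Theta$ is continuous on the arc, because the $n_j$ are constant there. For large $b$ we may therefore choose a point of (\ref{arc}) with $\Theta=1/V(y)$.

At this point $g_3=0$ and $g_4=U(y)/V(y)+\mu\beta$. By (\ref{G}) and (\ref{Pi}),
\[
\|G_3\|\to0,\qquad\|G_4\|\to U(y)/V(y).
\]
Also $\|G_1\|\le C(1-\mu+\om^2)\to0$. Finally,
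\[
W(i\Omega)=(1+i\Omega)^{-10}\beta^{4r}(1+o(1))
\]
uniformly in $\Omega$. For $|\Omega|\le\beta$, (\ref{E}) and (\ref{X}) give $W-E^{4r}=o(\beta^{4r})$ and $X^{2r}=O(\beta^{-4r})$. For $|\Omega|\ge\beta$ they give $W-E^{4r}=O(\beta^{4r})$ and $X^{2r}=O(\beta^{-2r})$. Thus $\|G_2\|\to0$.

Consequently $\gamma^*(a,\om)\to U(y)/V(y)$. Together with $\Gamma\le\gamma_0=1$, this completes the proof of Theorem~1.

\medskip
We now apply the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}: every computably enumerable set of integer vectors is a projection of the set of integer zeros of a polynomial with integer coefficients. A real number is {\it upper semicomputable} if the set of rationals greater than it is computably enumerable. We number all programs by $e=1,2,\dots$

\begin{teor}
{\rm(a)} If the matrices in (\ref{sys}) are rational and $\Gamma<\infty$, then $\Gamma$ is upper semicomputable.

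{\rm(b)} There exist a rational Hurwitz matrix $A$, a rational matrix $K$ and a rational column $B_2$ such that, with $B_1=0$, every nonnegative upper semicomputable number equals $\Gamma$ for some rational $L$.

{\rm(c)} For the same $A,K,B_1,B_2$ there is a computable sequence of rational matrices $L_e$ with $\gamma_0=1$, such that $\Gamma=0$ if program $e$ halts and $\Gamma=1$ otherwise.
\end{teor}

{\it Proof.} (a) Let $\gamma>0$ be rational. We have $\Gamma<\gamma$ exactly when (\ref{ric}) has a positive definite periodic solution for some $a$ and $\om$. Write (\ref{ric}) in the variable $\tau=\om t$. The inequalities are strict, so we may take $a$ and $\om$ rational, and we may take for $R$ a trigonometric polynomial in $\tau$ with rational coefficients. Such triples can be enumerated. For each of them the inequalities are polynomial in $\cos\tau$ and $\sin\tau$, and can be checked by Tarski's decision method \cite{Ta}.

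(b) Let $S_e$ be the set of positive rationals printed by program $e$, and let $\alpha_e=\inf(S_e\cup\{1\})$. Consider the integer triples $(e,y_1,y_2)$ such that $y_2\ne0$ and $y_1^2/y_2^2$ exceeds some member of $S_e$. They form a computably enumerable set. Hence there is an integer polynomial $Q(e,y_1,\dots,y_m)$ that has an integer zero in $y_3,\dots,y_m$ exactly for these triples. Put
\[
U=y_1^2+y_2^2\,Q(e,y)^2,\qquad V=y_2^2 .
\]
The degrees are bounded independently of $e$, so Theorem~1 applies with fixed $A,K,B_2$. If $y_2\ne0$ and $Q\ne0$, then $U/V\ge1$. It follows that the right side of (\ref{main}) is $\alpha_e$. Every upper semicomputable number in $[0,1]$ equals some $\alpha_e$. Larger ones are obtained by multiplying $L$ by an integer.

(c) Apply this construction to the program that simulates program $e$ without printing and, if the simulation halts, prints $1,\frac12,\frac13,\dots$ This completes the proof of Theorem~2.

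\medskip
Thus no algorithm distinguishes systems in which every sinusoid is useless from systems in which sinusoids suppress the disturbance to any desired degree. There is also a single rational system for which $\Gamma=1-\sum4^{-e}$, the sum being taken over the halting programs. No algorithm computes this one number to arbitrary accuracy.

These effects persist when feedback is present. For $B_1=B_2$ and $\gamma<1$, inequality (\ref{ric}) coincides with the inequality for $B_1=0$ at the level $\gamma/\sqrt{1-\gamma^2}$. So adding this control to our systems merely replaces $\Gamma$ by $\Gamma/\sqrt{1+\Gamma^2}$.

We turn to the original question of vibrational control: does the stability chart in the plane of amplitude and frequency contain any stable point?

\begin{teor}
There exist a rational matrix $\widetilde K$ and a computable sequence of rational matrices $\widetilde A_e$ of the same size such that the system
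\[
\dot x=(\widetilde A_e+a\sin(\om t)\widetilde K)x
\]
is asymptotically stable for some $a\in\R$, $\om>0$ if and only if program $e$ halts.
\end{teor}

{\it Proof.} Take the system of Theorem~2(c). Form the direct sum of nine copies of it: one with $w=0$, and eight closed by $w=\pm2z_i$, $i=1,\dots,4$. This defines $\widetilde A_e$ and $\widetilde K$. For linear periodic systems, asymptotic and exponential stability are equivalent.

If program $e$ halts, then (\ref{ric}) has a solution with $\gamma=1/2$ for some $(a,\om)$. It gives
\[
\frac d{dt}\,x^TRx\le-\delta|x|^2-|z|^2+\frac14w^2
\]
with some $\delta>0$. Hence all nine copies are stable.

Suppose that program $e$ does not halt, so that $U\ge V$ on $\Z^m$, and that all nine copies are stable at some $(a,\om)$. Let $i\in\{1,2\}$. The function $G_i(p)$ is real for $p\ge0$ and tends to zero at infinity. If $|G_i(0)|\ge1$, then $\pm2G_i(\lambda)=1$ for some $\lambda>0$ and one of the signs. The response of the state to $w=e^{\lambda t}$ would then be an unbounded solution of a closed copy. So $|G_i(0)|<1$, and (\ref{gate}) gives $(a,\om)\in{\cal R}$.

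By (\ref{low}), either $|g_3|>2$ or $g_4\ge1$. By (\ref{G}), one of the operators $G=\pm G_3,\,G_4$ therefore satisfies
\[
\|G-g\Pi^{h+1}\|\le C\beta^2,\qquad 1\le g\le C\beta^{-2N_0-2}.
\]
For $\lambda\ge0$ define
\[
T_\lambda\varphi=e^{-\lambda t}\,G(e^{\lambda t}\varphi)
\]
on the Hilbert space of real $2\pi/\om$-periodic functions that are square integrable over a period. The kernel of $G$ is bounded and causal, and it decays exponentially. Hence $T_\lambda$ is compact, depends continuously on $\lambda$ in norm, and tends to zero as $\lambda\to\infty$.

The norm of a stable periodic system on periodic functions does not exceed its norm on ${\cal L}_2(\R)$, as one sees by truncating the input to many periods. Also, (\ref{Pi}) gives, for $n\ne0$,
\[
g\,|\Pi(in\om)|^{h+1}\le C\beta^{N_2-2r-2N_0-2}\le C\beta^2 .
\]
Let $M_0$ be the projection onto the constants. We conclude that $\|T_0-gM_0\|\le C\beta^2$. Here $C$ depends only on $m$ and $d$, so we may assume that $\kappa$ was chosen to make this bound less than $1/4$.

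The operator $I-2gM_0$ has exactly one negative eigenvalue, which is simple, and its inverse has norm at most $1$. The segment joining it to $I-2T_0$ thus consists of invertible operators. Hence the Leray--Schauder index of $I-2T_0$ is $-1$. For large $\lambda$ the index of $I-2T_\lambda$ is $+1$. The index is constant along a continuous path of invertible compact perturbations of the identity \cite{KZ}. So $\varphi=2T_\lambda\varphi$ for some $\lambda>0$ and $\varphi\ne0$. The response of the state to $w=e^{\lambda t}\varphi$ is an unbounded solution of a closed copy. This contradiction completes the proof of Theorem~3.

\medskip
The sinusoids found in Step~7 have low frequency. We now consider the limit studied in \cite{SS}, where the vibration is $\ve^{-1}\sin(t/\ve)K$ and $\ve\to0$. Let $B_1=0$ and $\Psi(\tau)=e^{K\cos\tau}$. Denote by $\bar{\cal A}$, $\bar{\cal B}$ and $\bar{\cal C}$ the mean values over $\tau$ of
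\[
\Psi A\Psi^{-1},\qquad \Psi B_2B_2^T\Psi^T,\qquad (\Psi^{-1})^TL^TL\Psi^{-1}.
\]
Let $\gamma^*_K$ be the infimum of the $\gamma>0$ for which
\begin{equation}\label{av}
\bar{\cal A}^TP+P\bar{\cal A}+\gamma^{-2}P\bar{\cal B}P+\bar{\cal C}<0
\end{equation}
has a solution $P>0$. Up to a constant change of coordinates, this is the inequality form of the averaged Riccati equation of \cite{SS}. The design problem is to choose $K$ in a given subspace.

\begin{teor}
There exist a rational Hurwitz matrix $A$, a rational column $B_2$, a space ${\cal K}$ spanned by rational matrices, and a computable sequence of rational rows $L_e$ with the following properties. For $K=0$ we have $\gamma_K^*=1$. The minimum of $\gamma^*_K$ over $K\in{\cal K}$ is $0$ if program $e$ halts and is $1$ otherwise.
\end{teor}

{\it Proof.} Let $\ell$ be a rational linear form in several real parameters. Consider the chain
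\[
\dot x_1=-x_1+w,\qquad
\dot x_2=\Bigl(-I+\frac\ell\ve\sin\frac t\ve\;Y\Bigr)x_2+{\bf b}x_1,\qquad
\dot x_3=-x_3+{\bf c}x_2,
\]
where $x_1$ and $x_3$ are scalars and $x_3$ is the output. Put $\phi(s)={\bf c}e^{sY}{\bf b}$. The transfer function of the averaged chain is $q^{-3}$ times the mean of $\phi(\ell\cos\tau-\ell\cos\tau')$ over $\tau$ and $\tau'$. With rational $Y,{\bf b},{\bf c}$ we can have $\phi(s)=s^2$ or $\phi(s)=\cos s$. The mean is then $\ell^2$ or $J_0(\ell)^2$, respectively.

Let $g$ be a rational polynomial in such quantities. For each monomial connect the corresponding chains in series, and add lags to make the powers of $q$ equal. Connect these branches in parallel, and put the coefficients of $g$ into $L$. The matrix $K$ depends linearly on the parameters. Chains are joined only through coordinates that are not vibrated, and $KB_2=0$, $LK=0$. Hence (\ref{av}) is the bounded real inequality for a stable system with transfer function $g/q^N$, for some $N$. Therefore
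\begin{equation}\label{absg}
\gamma^*_K=|g| .
\end{equation}
Note that every even rational polynomial in the parameters is a rational polynomial in squares of rational linear forms.

Choose an integer polynomial $Q(e,y_1,\dots,y_m)$, of degree $d\ge1$, that has an integer zero in $y$ exactly when program $e$ halts. For $\xi=(\xi_0,\dots,\xi_m)$ define the even polynomial
\[
f(\xi)=1+\xi_0^2(\xi_0^2-10)+\bigl(\xi_0^d\,Q(e,\xi_1/\xi_0,\dots,\xi_m/\xi_0)\bigr)^2 .
\]
On the lattice $\pi\Z^{m+1}$ the second term is negative only for $\xi_0=\pm\pi$, and it then lies between $-2$ and $-1$. For such $\xi_0$ the third term is either $0$ or at least $\pi^2$. Thus $f\ge1$ on the lattice if program $e$ does not halt, while $f(\pi,\pi y)<0$ at every integer zero $y$ of $Q$.

For a large integer $C_1$, independent of $e$, the polynomial $\Delta=C_1(1+e^2+|\xi|^2)^{C_1}$ bounds $|\nabla f|$ on the segment from $\xi$ to a nearest lattice point. Let $\delta$ be the length of this segment. If program $e$ does not halt, then
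\begin{equation}\label{f}
f(\xi)\ge1-\Delta\delta\ge-\Delta^2\delta^2\qquad\text{for all }\xi .
\end{equation}

Next, there is an integer $C_2$ such that, for all real $k$ and $\zeta$,
\begin{equation}\label{dist}
k^2\operatorname{dist}(\zeta,\pi\Z)^2\le\psi(k,\zeta):=C_2\bigl(1+\zeta^2+k^4J_0(k)^2+k^4J_0(k+\zeta)^2\bigr).
\end{equation}
This is clear if $|k|\le2+2|\zeta|$. Otherwise we may assume $k>0$, by symmetry. Then $k/2\le k+\zeta\le3k/2$, and (\ref{bes}) gives
\begin{align*}
|\sin\zeta|&\le|\cos(k-\pi/4)|+|\cos(k+\zeta-\pi/4)|\\
&\le C\bigl(\sqrt k\,|J_0(k)|+\sqrt k\,|J_0(k+\zeta)|+1/k\bigr),
\end{align*}
which implies (\ref{dist}).

Take $(k,\xi)$ as the parameters, and apply (\ref{absg}) to
\[
g=1+k^2\Bigl(k^2f(\xi)+\Delta^2\sum_{j=0}^m\psi(k,\xi_j)\Bigr).
\]
Only the coefficients of $g$, and hence only $L$, depend on $e$. At the origin $g=1$. If program $e$ does not halt, then $g\ge1$ everywhere, by (\ref{f}) and (\ref{dist}).

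If it halts, take an integer zero $y$ of $Q$ and put $y_0=1$. Let $k$ be the $n$-th positive zero of $J_0$, and let $k+\xi_j$ be the $(n+y_j)$-th. As $n\to\infty$ the spacing of the zeros tends to $\pi$, so $\xi\to(\pi,\pi y)$. The sum of the $\psi(k,\xi_j)$ remains bounded, and hence $g\to-\infty$. By continuity $g$ vanishes somewhere. This completes the proof of Theorem~4.

\medskip
The systems constructed above have large dimension, which we have not tried to reduce. Theorems 1--3 need unrestricted frequency, and Theorem~4 needs several amplitudes. We have not settled the case of one amplitude together with high frequency.

\medskip
{\bf Example.} Let $N$ be a positive integer, and in Theorem~1 take $m=2$, $d=6$,
\[
U=y_2^2\,(y_1^2-Ny_2^2-1)^2,\qquad V=y_2^2 .
\]
Pell's equation $y_1^2-Ny_2^2=1$ has a solution with $y_2\ne0$ exactly when $N$ is not a square. Hence no sinusoid lowers the level if $N$ is a square, and $\Gamma=0$ otherwise. The matrices $A$, $K$ and $B_2$ are the same for all $N$. By (\ref{wit}), formulas (\ref{code}) turn every pair $(a,\om)$ that lowers the level into a solution of Pell's equation.

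The table shows this coding for $N=2$, $y=(3,2)$ and $b=100$, that is, for $\beta=0.1$ and $\om=1/100020300$. The small value of $b$ is for legibility only, since the estimates of Step~7 require $b$ to be large.

\bigskip
\begin{center}
\begin{tabular}{|c|r|r|c|}
\hline
$j$&$\nu_j$&$n_j$&$y_j=n_j-n_3n_{j+1}$\\
\hline
1&1000203&1000203&3\\
2&10002.03&10002&2\\
3&100.0203&100&\\
4&1.000203&1&\\
\hline
\end{tabular}
\end{center}
\bigskip

The solution of the equation can be read from the digits of $1/\om$.

\end{document}
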